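\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\me}{\mathrm{e}}
\newcommand{\ER}{\mathit{ER}}
\newcommand{\Alloc}{\mathit{Alloc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{One Union Bound is Enough:\\ Learning Optimal Unit Demand Equilibria from Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Viswanathan, Lev, Patel and Zick showed that, in a unit demand market whose players have sufficiently different preferences, a welfare-optimal equilibrium can be learned from bundles drawn from a product distribution. We give a short proof of their theorem, for the same algorithm and under the same hypotheses. Its only probabilistic step is one union bound. For $n$ players, $k$ goods and failure probability $\delta$, the proof also lowers the sample size from $k^2\max\{n,k\}^2$ to $2k\max\{n,k\}\log(nk/\delta)$. No algorithm can improve on the quadratic dependence on $k$.
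\end{abstract}

\section{Introduction}\label{sec:intro}
Can a seller who has only seen the values of random bundles set the right prices? \citet{VLPZ} study this question in Fisher markets with indivisible goods. For arbitrary distributions, they find that one can do essentially no better in the worst case than handing everything to the richest player. Their main positive result, Theorem~4.8 of their paper, overcomes this barrier. It assumes that players have unit demand, that goods enter a sample independently, and that each player's equilibrium good is near the top of her ranking. It concludes that their direct learning algorithm attains the optimal equilibrium welfare with high probability. This theorem is our subject.

The algorithm offers each player a sequence of candidate bundles, and rejects those that contain a good already sold. The original proof shows that \emph{every} candidate in the sequence is likely to be the right singleton. To do so, it cuts the samples into blocks, bounds how many samples survive each rejection, applies a separate lemma to the survivors, multiplies conditional probabilities along the sequence, and carries the error through an induction on the players.

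We observe that the rejected candidates need no probabilistic analysis. Whatever the samples are, a candidate of value $c>0$ contains the good of value $c$. If that good is sold, the candidate is rejected, and its other contents are irrelevant. Thus only one candidate per player matters. That candidate is defined directly from the samples, without reference to the run of the algorithm, so there is no history to condition on.

This observation has two consequences:
\begin{itemize}
\item It gives a self-contained proof of the full theorem (Theorem~\ref{thm:main} below) from two short deterministic lemmas and a union bound.
\item The same proof applies to all preference profiles (Theorem~\ref{thm:general}). Under the original hypotheses, it needs only about the square root of the original number of samples.
\end{itemize}

\subsubsection*{Paper Structure}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:unit} describes the algorithm and proves the theorem. It ends with a lower bound, which is not part of that proof. Appendix~\ref{apdx:zero} treats a boundary case, in which the last good is worthless to the player who would pick it.

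\subsection{Related Work}\label{subsec:related}
PAC equilibria were introduced by \citet{JZ}. \citet{BCIW} PAC learn unit demand valuations themselves, and \citet{ACG} learn equilibria from noisy valuations. Equilibria with indivisible goods and unequal budgets are studied by \citet{Budish}, who also discusses their connection with serial dictatorship, and by \citet{BNT}.

The closest work is that of \citet{VLPZ}, whose proof is the only earlier one we know of. The algorithm and Theorem~\ref{thm:main} are theirs. So are three elementary ingredients, which we prove again in the form we need: the description of the equilibrium welfare (their Lemma~4.6), the fact that a candidate retains its best good (their Lemma~4.2), and the idea of separating two goods by a sample containing exactly one of them (from their Lemma~4.7). Our union bound is the standard one from random group testing; see the analysis of the COMP algorithm by \citet[Theorem~4]{CCJS}. What we add is the reduction to one candidate per player, which lets that bound apply directly. The lower bound uses the two-point method of \citet{LeCam}.

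\section{Model and Preliminaries}\label{sec:model}
A market has players $1,\dots,n$, with budgets $b_1>\dots>b_n>0$, and a set $G$ of $k\ge2$ goods. Player $i$ assigns distinct values $v_i(g)\ge0$ to the goods and has \emph{unit demand}: $v_i(S)=\max_{g\in S}v_i(g)$, with $v_i(\emptyset)=0$. We write $q=\min\{n,k\}$ and $M=\max\{n,k\}$. Logarithms are natural.

An \emph{outcome} $(\cA,\vec p)$ consists of disjoint bundles $A_1,\dots,A_n$ and a nonnegative price for each good. A bundle costs the sum of its prices. The outcome is an \emph{equilibrium} if each $A_i$ maximizes $v_i$ among the bundles that cost at most $b_i$. Its \emph{efficiency ratio} $\ER_v(\cA)$ is its welfare $\sum_i v_i(A_i)$ divided by the largest welfare of an equilibrium.

The learner receives the budgets, a list $\cS$ of $m$ independent samples from a distribution $\cD$ on bundles, and each player's value for each sample. We call $\cD$ a \emph{product distribution} if the events $g\in S$, for $g\in G$, are independent; their probabilities are its \emph{marginals}. An outcome is an \emph{$\varepsilon$-PAC equilibrium} if, with probability greater than $1-\varepsilon$ over a fresh sample, no player can both afford the sample and strictly prefers it to her bundle. We will obtain exact equilibria, which have this property for every $\varepsilon>0$.

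Our benchmark is serial dictatorship in order of budget. Put $G_1=G$. For $i\le q$, let $g_i^*$ be player $i$'s favorite good in $G_i$, and put $G_{i+1}=G_i\setminus\{g_i^*\}$. For $i>k$, put $G_i=\emptyset$. Every good that player $i\le q$ prefers to $g_i^*$ was picked earlier:
\begin{equation}\label{eq:U}
U_i:=\{g\in G: v_i(g)>v_i(g_i^*)\}\subseteq\{g_1^*,\dots,g_{i-1}^*\}.
\end{equation}
In the proofs of Section~\ref{sec:unit} we assume that $v_i(g_i^*)>0$ for all $i\le q$. This is automatic for $i<k$, since $G_i$ then contains two goods of distinct values. Appendix~\ref{apdx:zero} shows that both theorems also hold in the remaining case, $v_k(g_k^*)=0$.

\section{Unit Demand Markets}\label{sec:unit}
If some sample has value $c$ to player $i$, her \emph{candidate} of value $c$ is
\[
B_i(c)=\bigcap_{S\in\cS:\,v_i(S)=c}S\;\;\setminus\bigcup_{S\in\cS:\,v_i(S)<c}S .
\]
Algorithm~\ref{algo:direct} sells each player her best candidate that is still entirely available. It is Algorithm~2 of \citet{VLPZ}.\footnote{Their inner loop discards the samples of highest value after each rejection, which amounts to scanning the values in decreasing order. They leave unspecified what happens when the values run out; we let the player pass. It makes no difference below who receives the free goods.}

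\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\KwIn{Samples $\cS$, their values, and budgets $b_1>\dots>b_n$}
$\Alloc\gets\emptyset$; all bundles start empty and all prices start at $0$\;
\For{$i\gets1$ \KwTo $n$}{
  \ForEach{$c\in\{v_i(S):S\in\cS\}$, in decreasing order}{
    \If{$B_i(c)\cap\Alloc=\emptyset$}{
      $A_i\gets B_i(c)$; $\Alloc\gets\Alloc\cup A_i$\;
      Price each good of $A_i$ at $b_i/|A_i|$, and move to the next player\;
    }
  }
}
Give unsampled goods to player $1$ and other unsold goods to player $n$, for free\;
\caption{Direct Learning for Unit Demand Markets}\label{algo:direct}
\end{algorithm}

We start with two deterministic lemmas. The first identifies our target. Call an outcome \emph{serial} if every player $i\le q$ holds $g_i^*$ at price $b_i$, and all other goods have price $0$.

\begin{lemma}\label{lem:serial}
A serial outcome $(\cA,\vec p)$ is an equilibrium, and $\ER_v(\cA)=1$.
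\end{lemma}
\begin{proof}
Player $i$ can afford $A_i$, its value is $v_i(G_i)$, and every good outside $G_i$ costs more than $b_i$. So the outcome is an equilibrium.

For optimality, it suffices to show that every equilibrium $(\cA',\vec p\,')$ has $A_j'\subseteq G_j$ for all $j$. If not, some $g_i^*$ is held by a player $j>i$. Take the least such $i$. Then $A_i'\subseteq G_i\setminus\{g_i^*\}$, so $v_i(A_i')<v_i(g_i^*)\le v_i(A_j')$. But $A_j'$ costs at most $b_j<b_i$, a contradiction.
\end{proof}

The second lemma says that one candidate per player decides the output. Say that the samples \emph{isolate} $g_i^*$ if some sample has value $v_i(g_i^*)$ to player $i$, and $B_i(v_i(g_i^*))=\{g_i^*\}$.

\begin{lemma}\label{lem:isolate}
If the samples isolate $g_i^*$ for every $i\le q$, then Algorithm~\ref{algo:direct} outputs a serial outcome.
\end{lemma}
\begin{proof}
Suppose inductively that $\Alloc=\{g_1^*,\dots,g_{i-1}^*\}$ when the turn of player $i\le q$ begins. Any sample value $c>v_i(g_i^*)$ equals $v_i(g)$ for a unique $g\in U_i$. This good lies in every sample of value $c$ and in no sample of smaller value, so $g\in B_i(c)$. By \eqref{eq:U} we have $g\in\Alloc$, so $B_i(c)$ is rejected. The scan therefore reaches $v_i(g_i^*)$, where player $i$ buys $\{g_i^*\}$ at price $b_i$.

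After $q$ turns, either the players or the goods are exhausted, and any remaining goods are free.
\end{proof}

It remains to bound the probability that isolation fails.

\begin{theorem}\label{thm:general}
Let $\cD$ be a product distribution with marginals in $[\alpha,\beta]\subset(0,1)$. Put $\gamma=\min\{\alpha,1-\beta\}$ and $r=\max_{i\le q}|U_i|$. Algorithm~\ref{algo:direct} outputs an equilibrium with $\ER_v(\cA)=1$, except with probability at most
\[
qk\,\exp\bigl(-m\gamma(1-\beta)^r\bigr).
\]
\end{theorem}
\begin{proof}
For each $i\le q$ we make $k$ requests. We ask for
\begin{enumerate}
\item[(a)] a sample that avoids $U_i$ and contains $g_i^*$;
\item[(b)] for each good $h\ne g_i^*$, a sample that avoids $U_i$ and contains exactly one of $g_i^*$ and $h$.
\end{enumerate}
A sample that avoids $U_i$ has value $c=v_i(g_i^*)$ if it contains $g_i^*$, and a smaller value otherwise. So by (a) the candidate $B_i(c)$ exists, and as before it contains the good of value $c$, namely $g_i^*$. The sample in (b) either has value $c$ and omits $h$, or has smaller value and contains $h$. Either way $h\notin B_i(c)$. Hence, if all requests are met, every $g_i^*$ is isolated, and Lemmas~\ref{lem:serial} and~\ref{lem:isolate} give the conclusion.

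Fix a request, and draw one sample, deciding on $g_i^*$ last. With probability at least $(1-\beta)^r$, the other goods drawn avoid $U_i$. One of the two possible decisions on $g_i^*$ then meets the request, and each decision has probability at least $\gamma$. So all $m$ samples miss the request with probability at most $(1-\gamma(1-\beta)^r)^m\le\exp(-m\gamma(1-\beta)^r)$. Take a union bound over the $qk$ requests.
\end{proof}

Substituting the parameters of \citet{VLPZ} gives their theorem.

\begin{theorem}[{\citealp[Theorem~4.8]{VLPZ}}]\label{thm:main}
Let $k>3$ and $s=\sqrt{2\me^{-1/k}-1}$. Let $\cD$ be a product distribution with marginals in $[\alpha,\beta]$, where $\alpha\ge1-s$ and $\beta\le(1+s)/2$. Suppose that, for every $i\le q$,
\[
|U_i|<\Psi:=\frac{\max\{\log n,\log k\}}{\log\frac1{1-\beta}}.
\]
If $m\ge\max\{k^2n^2,k^4\}$, then with probability at least $1-2n\Psi\me^{-k/4}$ the output of Algorithm~\ref{algo:direct} is an equilibrium with $\ER_v(\cA)=1$.
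\end{theorem}
\begin{proof}
The inequality $\me^{-x}\le1-x+x^2/2$, at $x=1/k$, gives $s\le1-1/k$. Hence $\alpha\ge1/k$ and $1-\beta\ge1/(2k)$. It follows that $\gamma\ge1/(2k)$ and $\Psi\ge\log k/\log(2k)\ge1/2$. Also $(1-\beta)^r\ge(1-\beta)^\Psi=1/M$. By Theorem~\ref{thm:general}, for every $m$ the failure probability is at most
\begin{equation}\label{eq:failure}
qk\,\me^{-m/(2kM)}.
\end{equation}
If $m\ge k^2M^2$, then $m/(2kM)\ge kM/2\ge2k$. So \eqref{eq:failure} is at most $nk\me^{-2k}\le n\me^{-k}\le2n\Psi\me^{-k/4}$.
\end{proof}

By \eqref{eq:failure}, $m\ge2kM\log(qk/\delta)$ samples already bring the failure probability down to $\delta$. Our last result shows that, for three players and $\delta\le1/k$, this is optimal up to a constant factor.

\begin{prop}\label{prop:lower}
For $n=3$ and every $k>3$, there are a distribution and two valuation profiles that satisfy the hypotheses of Theorem~\ref{thm:main} and have the following property. Any algorithm that achieves $\ER_v(\cA)\ge1$ with probability at least $1-\delta$ on each profile uses $m\ge\frac{k^2}{16}\log\frac1{2\delta}$ samples.
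\end{prop}
\begin{proof}
Fix three goods $x,y,z$. Give $x$ the marginal $\beta=1-2/k$, and give every other good the marginal $\alpha=2/k$. These are allowed, because $s\ge s^2\ge1-2/k$. Let
\[
v_1(x)=10,\qquad v_2(x)=v_3(x)=4,\qquad v_2(y)=v_3(z)=3,
\]
and let all other values be distinct numbers in $(0,1)$. Then $|U_i|\le1<\log k/\log(k/2)=\Psi$. By Lemma~\ref{lem:serial} the optimal equilibrium welfare is $16$, and an allocation reaches it only by giving $x,y,z$ to players $1,2,3$ respectively. Obtain the second profile by exchanging $y$ and $z$ in every valuation. No allocation succeeds for both profiles.

A sample has the same values under both profiles unless it omits $x$ and contains $y$ or $z$. This has probability at most $8/k^2\le1/2$. If no such sample appears, the algorithm sees the same input under both profiles, and (with the same random bits) fails on at least one. Therefore $2\delta\ge(1-8/k^2)^m\ge\me^{-16m/k^2}$.
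\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
Direct learning finds an optimal unit demand equilibrium as soon as the samples isolate one good per player. Independence between goods was used only to bound the probability of meeting a single request. So the proof applies to any distribution under which each request is met with probability at least $\eta$, and gives failure probability at most $qk\me^{-\eta m}$. We have not determined the optimal sample size when $n$ is much larger than $k$. It would also be interesting to find a similarly short list of requests for single minded or additive markets.

\appendix

\section{Missing Case from Section~\ref{sec:unit}}\label{apdx:zero}
We prove Theorem~\ref{thm:general} when $n\ge k$ and the last good $g=g_k^*$ has $v_k(g)=0$. Theorem~\ref{thm:main} then follows as before. This case is different because player $k$ is indifferent between $g$ and nothing, so an equilibrium may pass $g$ to a poorer player.

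\begin{proof}
Here $U_k=G\setminus\{g\}$, so $r=k-1$. Keep the requests of the players $i<k$. Replace those of player $k$ by requests for the two samples $\emptyset$ and $\{g\}$. Each is drawn with probability at least $\gamma(1-\beta)^r$, so the union bound still holds. Suppose that all requests are met. Let $j\ge k$ be the first player with $v_j(g)>0$, and put $j=\infty$ if there is none.

As in Lemma~\ref{lem:isolate}, each player $i<k$ buys $g_i^*$ at price $b_i$. While $g$ is the only unsold good, a player $i\ge k$ rejects all candidates of value above $v_i(g)$ and reaches $B_i(v_i(g))$. If $v_i(g)=0$, this candidate is empty, because $\emptyset$ is a sample. Otherwise it is $\{g\}$, because $\{g\}$ is a sample. So $g$ is sold to player $j$ at price $b_j$, or is free if $j=\infty$. Each player $i\le j$ obtains the value $v_i(G_{\min\{i,k\}})$ and can afford no good outside $G_{\min\{i,k\}}$. The players after $j$ can afford no good at all. The output is therefore an equilibrium.

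Now take any equilibrium. The argument of Lemma~\ref{lem:serial}, applied to $g_1^*,\dots,g_{k-1}^*$, shows that each player $i$ holds a subset of $G_{\min\{i,k\}}$. Moreover, no player after $j$ holds $g$: otherwise player $j$ would have nothing, although she values $g$ and can afford it. So no player does better than in the output, and $\ER_v(\cA)=1$.
\end{proof}

\end{document}
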